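# Sharp Safety Margins for Factorized CVaR Constraints in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe multi-agent reinforcement learning (MARL) can enforce a joint Conditional Value-at-Risk (CVaR) constraint by mixing risk scores of individual agents. A test of this kind that never accepts an unsafe joint policy must in general reject some safe ones. This paper determines the fraction of the safety budget that is lost in the worst case. We consider additive nonnegative costs and every test that combines one score per local policy through a monotone mixer. Let $\omega$ be the tail probability. For independent costs, the best worst-case loss factor tends to $1+\sigma=2.69103\ldots$ as $\omega\to0$, where $\sigma=1+\frac12+\frac16+\frac1{42}+\cdots$ is the harmonic constant of bin packing. For costs described exactly by a quantile-mixing critic, with stochastic product policies, it is $(1+o(1))\ln\ln(1/\omega)/\ln\ln\ln(1/\omega)$. For arbitrarily dependent costs it is exactly $1/\omega$. The lower bounds allow scores and mixers tailored to the game, and plain sums of explicit scores match them.

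## 1 Introduction

Value factorization makes cooperative MARL tractable by expressing a joint quantity as a sum (Sunehag et al. 2018) or a monotone function (Rashid et al. 2020) of local ones. RMIX (Qiu et al. 2021) applies a monotone mixer to local CVaR values. RiskQ (Shen et al. 2023) adds local quantile functions and thereby satisfies the Risk-sensitive Individual-Global-Max (RIGM) principle. WCMASAC (Liu et al. 2026) uses this critic to impose a joint CVaR constraint on maximum entropy policies, and its sequential update splits the constraint into local terms.

However, RIGM concerns the ranking of *joint actions*, whereas the constraint concerns the risk of a *stochastic joint policy*. Even if the critic is exact at every joint action, independent exploration destroys the additivity of CVaR. This raises the question of how accurate a factorized constraint can be made, given complete freedom in the local scores and the mixer.

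The closest earlier results concern sums of independent variables. The monotone statistics that are exactly additive on such sums are mixtures of entropic risks (Mu et al. 2024), so CVaR is not among them. Approximate additive descriptions include effective bandwidths (Kleinberg, Rabani, and Tardos 2000), moment estimates (Latała 1997), and quantile estimates (Hitczenko and Montgomery-Smith 2001). For symmetric summands, Klass and Nowicki (2007) locate a quantile within a factor of two on each side, at shifted probability levels. These works analyze particular formulas. We know of none that identifies the best factor over all local scores, or that treats the dependence implicit in quantile mixing. Iancu, Petrik, and Subramanian (2015) study an analogous question for decomposition over time.

The contributions are as follows, with $L=\ln(1/\omega)$.

1. For independent costs, the optimal factor tends to $1+\sigma$ as $\omega\to0$. The lower bound holds in games with deterministic costs, where RIGM holds exactly. Imposing any fixed number of factorized constraints does not lower the limit.
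2. For the quantile-mixing model of WCMASAC, no constant factor is possible. With a fixed number $h$ of factorized constraints, the optimal factor is $(1+o(1))\ln L/(h\ln\ln L)$. A bounded factor is achievable exactly when $h=\Omega(\ln L)$.
3. For arbitrary dependence, the optimal factor is $1/\omega$, which an expected-cost constraint already attains.

In comparison, adding local CVaRs loses a factor $1/\omega$ in all three settings.

## 2 Preliminaries and Problem Formulation

### 2.1 Cooperative Games with Additive Cost

Fix a state. Each agent $i\in\{1,\dots,n\}$ chooses a local policy $\pi_i$ and incurs an integrable cost $X_i=X_i(\pi_i)\ge0$. The joint cost is $S=\sum_iX_i$. We distinguish three classes of games.

* **Independent (I).** The $X_i$ are independent under every joint policy. An example is the discounted costs of agents with separate dynamics and local policies.
* **Quantile-mixed (Q).** Here $X_i=\varphi_i(a_i,1-U)$. The actions $a_i\sim\pi_i$ and the variable $U$, uniform on $(0,1)$, are mutually independent. Each $\varphi_i(a_i,\cdot)$ is nonnegative and nondecreasing.
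* **General (G).** The dependence is arbitrary.

In class Q, the cost of a joint action has quantile function $\sum_i\varphi_i(a_i,\cdot)$. This is the model of Lemma 2 in Liu et al. (2026), with the mixing weights absorbed into the $\varphi_i$. It satisfies RIGM at every risk level (Shen et al. 2023, Theorem 4). We call a game *deterministic* if $X_i$ is a function of $a_i\sim\pi_i$ alone. Such games belong to both I and Q.

### 2.2 Safety Based on Factorized Tests

**Definition 1.** (CVaR; Rockafellar and Uryasev 2002). For $\omega\in(0,1)$,
$$\rho(X)=\min_t\{t+\omega^{-1}\mathbb E(X-t)^+\}.\tag{1}$$

We use the following standard properties. The map $\rho$ is monotone, subadditive, positively homogeneous and translation equivariant. For $X\ge0$ we have $\mathbb EX\le\rho(X)\le\mathbb EX/\omega$, and (1) is attained at the value-at-risk $t\in[0,\rho(X)]$, which satisfies $\mathbb P(X>t)\le\omega$. If $\mathbb P(X\ge v)\ge\omega$, then $\rho(X)\ge v$. An indicator has $\rho(\mathbf 1_E)=\min\{1,\mathbb P(E)/\omega\}$. Finally, for $s>0$ (Ahmadi-Javid 2012),
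$$\rho(X)\le s^{-1}\big(L+\ln\mathbb Ee^{sX}\big).\tag{2}$$

**Definition 2.** (Factorized test). A test with $h$ heads consists of real scores $\psi_{il}(\pi_i)$ and coordinatewise nondecreasing mixers $F_l$. It accepts the joint policy $\pi$ if
$$F_l\big(\psi_{1l}(\pi_1),\dots,\psi_{nl}(\pi_n)\big)\le0\quad\text{for all }l=1,\dots,h.$$
Scores and mixers may depend arbitrarily on the game, on $\omega$, and on the budget $d>0$.

**Definition 3.** (Margin). A test has margin $\kappa$ if it accepts every $\pi$ with $\rho(S)\le d/\kappa$ and no $\pi$ with $\rho(S)>d$. For a class $\mathrm C$, let $\kappa_h^{\mathrm C}(\omega)$ be the infimum of those $\kappa$ for which every game in $\mathrm C$ has an $h$-head test of margin $\kappa$.

Maximizing any objective over the accepted policies, including the maximum entropy objective, is then safe. It is also at least as good as optimizing under the true constraint with budget $d/\kappa$. The classes are closed under scaling, so $d$ is immaterial. Accepting all policies with $\rho(S)\le x$ and none with $\rho(S)>y$ amounts to margin $y/x$.

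## 3 Method

Section 3.1 gives the exchange argument behind the three main lower bounds. Section 3.2 states the optimal margins, and Section 3.3 gives a simpler test for moderate $\omega$.

### 3.1 Worst-Case Teams

Two natural tests are suggested by Liu et al. (2026). Their update (13) adds local tail expectations, which are local CVaRs up to the treatment of atoms. Their actor loss (17) averages the critic's CVaR over sampled joint actions.

**Lemma 1.** *Thresholding the sum of local CVaRs, or the average over joint actions of the conditional CVaR, has worst-case margin at least $1/\omega$ on deterministic games.*

*Proof.* Let every agent pay $1/n$ surely, or let every agent pay $1/n$ with probability $\omega$. In both cases the local CVaRs sum to 1. The joint CVaR is 1 in the first case and tends to $\omega$ in the second as $n\to\infty$. For the other test, let one agent pay 1 surely, or $1/\omega$ with probability $\omega$. Both averages equal 1, while the CVaRs are 1 and $1/\omega$. ∎

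To treat all tests at once, give each agent an idle policy of zero cost and $M$ further policies, called *types*. A *team* on a set of $N$ agents assigns a type to each of them and leaves everyone else idle. It is *pure* if the $N$ types coincide and *diverse* if they all differ.

**Lemma 2.** (Exchange). *Let $n=N(M!)^h$. For every $h$-head test there is a set of $N$ agents whose teams satisfy the following.*

*(a) If all pure teams are accepted, then all teams are accepted.*

*(b) If $M>h(N-1)$ and all diverse teams are accepted, then some pure team is accepted.*

*Proof.* For each agent and head, order the types by score, breaking ties by label. By the pigeonhole principle, some $N$ agents have the same $h$ orderings.

In each head, the pure team of the top type has scores at least those of any team. Monotonicity gives (a).

For (b), some type $j$ is outside the top $N-1$ of every head. In each head, a diverse team of the top $N$ types has scores at least those of the pure team of type $j$. That pure team therefore passes every head. ∎

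### 3.2 Theoretical Analysis of the Optimal Margin

Put $m_1=1$, $m_{j+1}=m_j(m_j+1)$, and $\sigma=\sum_{j\ge1}1/m_j=1.69103\ldots$. The numbers $m_j+1=2,3,7,43,\dots$ form Sylvester's sequence, and telescoping gives
$$\sum_{j\le J}\frac1{m_j+1}=1-\frac1{m_{J+1}}.\tag{3}$$

**Theorem 1.** (Independent Costs). *For every fixed $h\ge1$,*
$$\lim_{\omega\to0}\kappa_h^{\mathrm I}(\omega)=1+\sigma=2.69103\ldots$$
*More precisely, fix $\varepsilon>0$ and let $\omega$ be sufficiently small.*

*(a) Some deterministic game, whose numbers of agents and actions depend only on $\varepsilon$ and $h$, has no $h$-head test of margin $1+\sigma-\varepsilon$.*

*(b) There is a functional $\psi$ of the law of a local cost, depending only on $\varepsilon,\omega,d$, such that the test $\sum_i\psi(X_i)\le1$ has margin $1+\sigma+\varepsilon$ in every game of class I.*

The proof is in Appendices A–C. The constant arises as follows. Under a unit budget, costs of size $1/m$ may occur at a total rate of about $\omega^{1/(m+1)}$, because $m+1$ of them are needed for a violation. By (3), one cost of each size $1,\frac12,\frac16,\dots$ can then occur simultaneously with probability above $\omega$. A factorized test must accept this combination on top of a sure cost of almost 1. The main work is to show that nothing worse can be forced.

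**Theorem 2.** (Quantile Mixing). *Let $L>1$ and $h\ge1$. Then*
$$\kappa_h^{\mathrm Q}(\omega)\ge N-1\quad\text{for every integer }N\ge2\text{ with }hN\ln(2N)\le\ln L,\tag{4}$$
$$\kappa_h^{\mathrm Q}(\omega)\le\frac{\ln L}{h\ln\theta}+4\theta+20\quad\text{for every }\theta\ge2.\tag{5}$$
*The upper bound uses additive heads. Consequently, for fixed $h$ and $\omega\to0$,*
$$\kappa_h^{\mathrm Q}(\omega)=(1+o(1))\frac{\ln\ln(1/\omega)}{h\,\ln\ln\ln(1/\omega)}.$$
*If $h$ varies with $\omega$, the margin stays bounded if and only if $h=\Omega(\ln L)$.*

The proof is in Appendix D. A violation can result from a rare value of $U$, from rare actions, or from a combination of the two. The rarity can be divided on about $\ln L$ different scales, and one score cannot follow them all.

**Theorem 3.** (Arbitrary Dependence). *For all $h\ge1$ and $\omega\in(0,1)$, $\kappa_h^{\mathrm G}(\omega)=1/\omega$.*

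The proof is in Appendix E.

Each lower bound uses finitely many policies on finite action sets, where $\rho(S)$ is continuous in $\pi$. Perturbing those policies shows that the bounds persist when a test need only be correct on full-support policies, such as softmax policies.

### 3.3 Practical Implementation

The score in Theorem 1 is designed for the limit. For moderate $\omega$ one can use an effective bandwidth and treat large costs separately, following Kleinberg, Rabani, and Tardos (2000). The estimate needed is a form of the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma 3.** *Let $Y$ be a finite sum of independent $[0,1]$-valued variables with $\mathbb P(Y>t)\le p$, where $t\in[0,1]$. If $s>0$ and $pe^{2s}<1$, then $\mathbb Ee^{sY}\le e^{st}/(1-pe^{2s})$.*

*Proof.* The first partial sum above $t$ is at most 2. Given its index, the sum of the remaining terms is independent of the past and stochastically at most $Y$. By induction, $\mathbb P(Y>t+2k)\le p^{k+1}$. Hence $\mathbb Ee^{sY}\le\sum_{k\ge0}e^{s(t+2k)}p^k$. ∎

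Write $\bar X_i=\min\{X_i,1\}$ and $\bar S=\sum_i\bar X_i$, and put $T=\omega^{-1}\sum_i\mathbb E(X_i-1)^+$. Subadditivity gives
$$\rho(S)\le\rho(\bar S)+T.\tag{6}$$
If $\rho(S)\le1$ and $t$ is the value-at-risk of $S$, then $\sum_i(X_i-1)^+\le(S-t)^+$, and so
$$\mathbb P(\bar S>t)\le\omega,\qquad t+T\le\rho(S).\tag{7}$$

For independent costs and $\omega<1/2$, take $s=\frac12\ln\frac1{2\omega}$ and accept when
$$\sum_i\Big(\frac1s\ln\mathbb Ee^{s\bar X_i}+\frac1\omega\mathbb E(X_i-1)^+\Big)\le1+\frac{\ln2}s.\tag{8}$$
By Lemma 3 and (7), every policy with $\rho(S)\le1$ is accepted. By (2) and (6), the margin is
$$1+\frac{2\ln(2/\omega)}{\ln(1/(2\omega))},\tag{9}$$
which tends to 3. In a sequential update, an agent needs only the law of its own cost and the sum of the other scores.

## 4 Numerical Setting and Results

The lower bound in Theorem 1 approaches its limit only at very small $\omega$, so we also evaluate bounds at ordinary risk levels. No simulation is involved.

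Use two types: pay $1/N$ surely, or pay 1 with probability $\omega$. Both pure teams have $\rho(S)\le1+\binom N2\omega$, by the calculation in Appendix A. The team with exactly one agent of the second type has $\rho(S)=2-1/N$. By Lemma 2(a), the ratio of these numbers bounds $\kappa_h^{\mathrm I}(\omega)$ from below for every $h$.

| $\omega$ | Lower bound for all tests | Margin of test (8) | Lower bound for the tests in Lemma 1 |
|---|---|---|---|
| 0.1 | 1.36 ($N=2$) | 4.73 | 10 |
| 0.01 | 1.65 ($N=4$) | 3.71 | 100 |
| 0.001 | 1.82 ($N=8$) | 3.45 | 1000 |

## 5 Conclusion

For additive nonnegative costs, the loss from factorizing a CVaR constraint depends on how the costs are coupled. As $\omega\to0$ it tends to $2.691\ldots$ under independence and grows slowly without bound under quantile mixing. In general it equals $1/\omega$. To leading order, monotone mixers have no worst-case advantage over sums in any of these classes.

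The upper bounds assume exact local cost laws or quantile functions. The lower bounds do not apply to methods that estimate the joint cost law under the current policy without factorizing it. The exact margins for classes I and Q at a fixed $\omega$ remain open.

## Appendix A. Proof of Theorem 1(a)

Fix integers $N>J\ge1$ and a number $\eta\in(0,1)$. Each agent has actions of cost $0,\,1/N,\,1/m_1,\dots,1/m_J$. Type 0 pays $1/N$ surely. For $1\le j\le J$, type $j$ pays $1/m_j$ with probability $p_j=(\eta\omega)^{1/(m_j+1)}/N$ and pays nothing otherwise. Take $n$ as in Lemma 2, with $M=J+1$.

The pure team of type 0 has $S=1$. That of type $j\ge1$ has $S=B/m_j$, where $B$ is binomial with parameters $N$ and $p_j$. Thus
$$\mathbb E(S-1)^+\le\mathbb E\binom B{m_j+1}=\binom N{m_j+1}p_j^{m_j+1}\le\eta\omega.$$
Every pure team therefore has $\rho(S)\le1+\eta$.

By Lemma 2(a), a test that accepts all pure teams also accepts a team with one agent of each type $1,\dots,J$ and $N-J$ agents of type 0. By (3), the first $J$ agents all pay with probability $N^{-J}(\eta\omega)^{1-1/m_{J+1}}$, which is at least $\omega$ for small $\omega$. The margin is therefore at least
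$$\frac{1-J/N+\sum_{j\le J}1/m_j}{1+\eta}.$$
Choose $J$ large, then $N$ large and $\eta$ small. ∎

## Appendix B. Two Packing Lemmas

The first lemma is the weighting argument behind the constant $\sigma$ in bin packing (Baker and Coffman 1981; Lee and Lee 1985). We also need its cases of exact fit. For $j\ge1$, let $\mathcal T_j$ be the multiset $\{m_1+1,\dots,m_j+1,m_{j+1}\}$. For instance, $\mathcal T_1=\{2,2\}$ and $\mathcal T_2=\{2,3,6\}$. Put $\epsilon_1=0.31$ and $\epsilon_j=2/(m_{j+1}(m_{j+1}^2-1))$ for $j\ge2$.

**Lemma 4.** *Let $\mathcal Q$ be a finite multiset of integers $q\ge2$ with $\sum1/q\le1$, and let $Z=\sum1/(q(q-1))$. If $\mathcal Q=\mathcal T_j$, then $Z\le\sigma-1+\epsilon_j$. If $\mathcal Q$ is none of the $\mathcal T_j$, then $Z\le\sigma-1$.*

*Proof.* Let $j\ge0$ be maximal such that $\mathcal Q$ contains $m_1+1,\dots,m_j+1$, and remove one copy of each. These contribute $\sum_{i=2}^{j+1}1/m_i$ to $Z$. Put $m=m_{j+1}$. By (3), the remaining reciprocals sum to at most $1/m$. Every remaining $q$ is thus at least $m$, and none equals $m+1$.

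If all are at least $m+2$, they contribute at most $1/(m(m+1))=1/m_{j+2}$, so $Z\le\sigma-1$. Otherwise one equals $m$, so $j\ge1$ and $\mathcal Q=\mathcal T_j$. That element contributes $1/m_{j+2}+2/(m(m^2-1))$, which settles $j\ge2$. For $j=1$ we have $Z=1<\sigma-1+0.31$. ∎

Say that $\alpha\in(0,\frac12]$ has *class* $k$ if $\frac1{k+1}<\alpha\le\frac1k$. Define
$$f(\alpha)=\alpha+\frac1{k(k+1)},\qquad f(0)=0.$$
In class $k$ we have $f(\alpha)>1/k$ and $f(\alpha)\ge\alpha\frac{k+2}{k+1}$. For a set $B$ of items, write $\alpha(B)$, $x(B)$ and $f(B)$ for the sums of $\alpha_i$, $x_i$ and $f(\alpha_i)$ over $B$. Say that $B$ *fits* if $\alpha(B)\le1$.

**Lemma 5.** *Let $A$ be a finite set of items with sizes $\alpha_i\in[0,\frac12]$ and values $x_i\ge0$. Suppose that $x(B)+f(B)\le1$ whenever $B$ fits. If $A$ does not fit, then $x(A)\le\frac12$.*

*Proof.* Class $k$ has at most $k-1$ items, since $k$ of them would fit and have $f(B)>1$. Sort the items so that $\alpha_1\ge\alpha_2\ge\cdots$.

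*Case 1: $\alpha_1>1/3$.* All other sizes are at most $1/3$. Scan the items in order, keeping each one that fits with those already kept. The resulting set $B$ contains items 1 and 2. Some item is omitted, and every omitted item $z$ satisfies
$$\alpha_z>1-\alpha(B)\ge x(B)+\sum_{i\in B}\big(f(\alpha_i)-\alpha_i\big).\tag{10}$$
Item 1 contributes $\frac16$ to the last sum. So $\alpha_2\ge\alpha_z>\frac16$, item 2 contributes at least $\frac1{30}$, and $\alpha_z>\frac15$.

If item 2 had class 4, so would item 3, and item 3 would be kept. Then (10) would give $\alpha_z>\frac16+\frac1{10}>\alpha_2$, which is impossible. Hence item 2 has class 3, and $\alpha_z>\frac16+\frac1{12}=\frac14$. Since class 3 has at most two items, item 3 is the only one omitted.

Now (10) gives $x(B)<\frac13-\frac14$. The fitting set $\{1,3\}$ gives $x_3<1-\frac12-\frac13$. Therefore $x(A)<\frac14$.

*Case 2: $\alpha_1\le1/3$.* Cut the sorted list greedily into maximal consecutive fitting sets $B_1,\dots,B_p$, where $p\ge2$. Let $k_j$ be the class of the first item of $B_{j+1}$; this item has positive size. Each whole class fits, so $3\le k_0<k_1<\dots<k_{p-1}$.

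For $1\le j<p$, we have $\alpha(B_j)>1-1/k_j$, and all items of $B_j$ have class at most $k_j$. Hence
$$x(B_j)\le1-\Big(1-\frac1{k_j}\Big)\frac{k_j+2}{k_j+1}=\frac2{k_j(k_j+1)}.$$
Put $k=k_{p-2}$. Add items of $B_{p-1}$ to $B_p$ until one fails to fit. That item has size at most $1/k$, so the enlarged set has size above $1-1/k$. This gives $x(B_p)\le1/k$. Altogether,
$$x(A)\le\sum_{l=4}^{k+1}\frac2{l(l+1)}+\frac1k=\frac12-\frac2{k+2}+\frac1k\le\frac12.\qquad∎$$

## Appendix C. Proof of Theorem 1(b)

Fix $\delta\in(0,\frac1{10})$ and an integer $K\ge4/\delta^2$. Throughout, $\omega$ is small enough in terms of $\delta$ and $K$ only.

### C.1 The Score

Let $\tau_q=\frac1q+\frac1{q(q+1)}$ for $q\ge1$, so that $\tau_q=f(1/q)$ for $q\ge2$. The *rank* of $v\in(0,1]$ is the integer $q\ge2$ with $\tau_q<v\le\tau_{q-1}$. For such $v$, set $g(v)=\frac1{q(q-1)}$ and $r(v)=v-g(v)$. For $v\le0$, set $g(v)=r(v)=0$. At rank $q$,
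$$\frac{q^2-3}{q(q^2-1)}<r(v)\le\frac1{q-1}.$$
Three properties follow for $v\le1$.

* **(R1)** We have $0\le r(v)\le\min\{v^+,\frac12\}$. At rank $q\ge3$, also $g(v)\le2r(v)/q$.
* **(R2)** If $r(v)>\alpha>0$, then $v>f(\alpha)$. Indeed, if $v$ has rank $q$, then $\alpha$ has class at least $q-1$, so $f(\alpha)-\alpha\le g(v)$.
* **(R3)** If $q\ge2$ and $0<v\le\frac1{q-1}$, then $r(v)\le\frac1q$. Indeed, the rank is at least $q$. At rank $q$ we have $r(v)\le\frac1{q-1}-\frac1{q(q-1)}$, and at larger ranks the displayed bound applies.

For $c=(c_2,\dots,c_K)$, define the linear form
$$W(c)=0.22\,c_2+\sum_{j\ge2:\ m_{j+1}\le K}\frac{\epsilon_j}{j+1}\sum_{q\in\mathcal T_j}c_q.$$
Its coefficients are nonnegative and sum to less than 1. Moreover, for $q_0\ge2$,
$$0\le c_q\le q+\delta\ \text{ for all }q,\quad c_q\le\delta\ \text{ for }q<q_0\quad\Longrightarrow\quad W(c)\le\frac1{q_0}+\delta.\tag{11}$$
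To see this, replace each $c_q$ by $(c_q-\delta)^+$, which lowers $W$ by at most $\delta$. The first term is then at most $0.44$, and it vanishes if $q_0>2$. Term $j$ is at most $2/(m_{j+1}^2-1)$, and it vanishes if $m_{j+1}<q_0$. For $q_0=2$, the total is below $0.44+\frac2{35}+0.002<\frac12$. For $q_0>2$, let $m\ge6$ be the least $m_{j+1}\ge q_0$. The total is then at most $4/(m^2-1)\le1/q_0$.

For a random variable $R$, put $c_q(R)=\omega^{-1/q}\,\mathbb P(R>\tau_q)$. For $X$ with values in $[0,1]$, define
$$\psi_0(X)=\inf_{b\ge0}\Big\{b+\frac1L\ln\mathbb Ee^{Lr(X-b)}+W\big(c(X-b)\big)+\frac\delta{K^2}\sum_{q=2}^Kc_q(X-b)\Big\}.$$
Given shifts $b_i\ge0$, write
$$R_i=X_i-b_i,\qquad c_q=\sum_ic_q(R_i),\qquad G=\frac1L\sum_i\ln\mathbb Ee^{Lr(R_i)}.$$
The expressions in braces then sum to
$$\Psi=\sum_ib_i+G+W(c)+\frac\delta{K^2}\sum_qc_q,$$
and all four terms are nonnegative.

**Lemma 6.** *Let $X_1,\dots,X_n$ be independent with values in $[0,1]$, and let $S$ be their sum.*

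*(a) If $\sum_i\psi_0(X_i)\le1$, then $\rho(S)\le\sum_i\psi_0(X_i)+\sigma+3\delta$.*

*(b) If $0\le t\le1-5\delta$ and $\mathbb P(S>t)\le\omega$, then $\sum_i\psi_0(X_i)\le t+6\delta$.*

This lemma implies Theorem 1(b). Take
$$\psi(X)=\psi_0(\min\{X,1\})+\omega^{-1}\mathbb E(X-1)^+.$$
By (7) and part (b), the test $\sum_i\psi(X_i)\le1$ accepts whenever $\rho(S)\le1-6\delta$. By (6) and part (a), it accepts only if $\rho(S)\le1+\sigma+3\delta$. Choose $\delta$ small and rescale.

### C.2 Proof of Lemma 6(a)

Choose shifts with $\Psi\le\sum_i\psi_0(X_i)+\delta\le2$. Let $\mathcal Q$ be the random multiset of those ranks of the positive $R_i$ that are at most $K$. Put
$$V=\sum_{q\in\mathcal Q}\frac1q,\qquad Z=\sum_{q\in\mathcal Q}\frac1{q(q-1)}\le V.$$
By (R1),
$$S\le\sum_ib_i+\Big(1+\frac2K\Big)\sum_ir(R_i)+Z.$$
By (2) with $s=L$, the middle term has CVaR at most $(1+2/K)(1+G)\le1+G+\delta$. By Lemma 4,
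$$Z\le\sigma-1+\sum_{j:\ m_{j+1}\le K}\epsilon_j\mathbf 1\{\mathcal Q=\mathcal T_j\}+V\mathbf 1\{V>1\}.\tag{12}$$

*Exact fits.* The reciprocals in each $\mathcal T_j$ sum to 1. Independence and a union bound give $\mathbb P(\mathcal Q=\mathcal T_1)\le\omega c_2^2/2$ and, for $j\ge2$, $\mathbb P(\mathcal Q=\mathcal T_j)\le\omega\prod_{q\in\mathcal T_j}c_q$. Also
$$\min\Big\{1,\frac{c_2^2}2\Big\}\le\frac{c_2}{\sqrt2},\qquad\min\Big\{1,\prod_{q\in\mathcal T_j}c_q\Big\}\le\Big(\prod_{q\in\mathcal T_j}c_q\Big)^{1/(j+1)}\le\frac1{j+1}\sum_{q\in\mathcal T_j}c_q.$$
Since $0.31/\sqrt2<0.22$, the sum over $j$ in (12) has CVaR at most $W(c)$.

*Overflow.* If $V>1$, then $V\ge v_0:=1+1/K!$. By independence,
$$\mathbb Ee^{LV}\le\prod_i\Big(1+\sum_qc_q(R_i)\Big)\le e^{2K^2/\delta}.$$
The function $ve^{-Lv}$ decreases for $v\ge1$. Hence, for small $\omega$,
$$\rho(V\mathbf 1\{V>1\})\le\omega^{-1}\mathbb E[V;V\ge v_0]\le v_0\,\omega^{1/K!}e^{2K^2/\delta}\le\delta.$$

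Adding these bounds gives $\rho(S)\le\Psi+\sigma+2\delta$. ∎

### C.3 Proof of Lemma 6(b)

**Step 1: counting rare events.** Let $2\le q\le K$ and $p=\omega^{1/q}$. Suppose that some independent events have probabilities $p_i\le p$, and that any $q$ of them together force $S>1$. We claim that
$$\sum_ip_i\le(q+\delta)p.\tag{13}$$
Otherwise, lower the $p_i$ until their sum is $s=(q+\delta)p$. This does not increase the probability that at least $q$ events occur. The $q$-th elementary symmetric polynomial of the $p_i$ is at least
$$\frac1{q!}\prod_{l=0}^{q-1}(s-lp)\ge(1+\delta)\omega.$$
So exactly $q$ events occur with probability at least $(1+\delta)(1-s)\omega$. For small $\omega$ this exceeds $\omega$, a contradiction.

**Step 2: the shifts.** Call agent $i$ *large* if $\mathbb P(X_i>1/q)>\omega^{1/q}$ for some $2\le q\le K$, and *small* otherwise. For each $q$ at most $q-1$ agents qualify, since $\mathbb P(S>1)\le\omega$. There are thus fewer than $K^2$ large agents.

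Set $b_i=0$ for small agents. For large agents, set
$$b_i=\sup\{v-f(\alpha):\ v\ge0,\ 0<\alpha\le\tfrac12,\ \mathbb P(X_i\ge v)>\omega^\alpha\}.$$
Taking $v=0$ and $\alpha\to0$ shows that $b_i\ge0$. The definition gives $\mathbb P(R_i>f(\alpha))\le\omega^\alpha$ for all $\alpha\in(0,\frac12]$. By (R1) and (R2), a large agent therefore satisfies
$$\mathbb Ee^{Lr(R_i)}=1+\int_0^{1/2}Le^{L\alpha}\,\mathbb P(r(R_i)>\alpha)\,d\alpha\le1+L/2.$$

Define
$$Y=\sum_{i\text{ small}}\min\{X_i,1/K\},\qquad\Lambda(s)=\ln\mathbb Ee^{sY},\qquad y_0=\Lambda(L)/L.$$
By (R1) and (R3), a small agent satisfies
$$\mathbb Ee^{Lr(X_i)}\le\mathbb Ee^{L\min\{X_i,1/K\}}+\sum_{q=2}^K\omega^{-1/q}\,\mathbb P(X_i>1/q).$$
Take logarithms, using $\ln(u+w)\le\ln u+w$ for $u\ge1$ and $w\ge0$. Then sum, applying (13) to the small agents' events $\{X_i>1/q\}$. Together with the bound for large agents, this yields
$$G\le y_0+K^2\big(1+\ln(1+L)\big)/L\le y_0+\delta.$$

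Every agent, large or small, has $\mathbb P(R_i>\tau_q)\le\omega^{1/q}$. Since $\tau_q>1/q$, (13) gives $c_q\le q+\delta$.

Let $A=\{i:b_i>0\}$. For each $i\in A$, choose a pair $(\alpha_i,v_i)$ admissible in the supremum, such that $x_i:=v_i-f(\alpha_i)\in[0,b_i]$ and $\sum_ib_i\le x(A)+\delta$. Then $\Psi\le x(A)+y_0+W(c)+3\delta$. It remains to prove
$$x(A)+y_0+W(c)\le t+3\delta.\tag{14}$$

**Step 3: the small agents act like a sure cost.** For $0\le y\le\min\{1,y_0\}$, we have
$$\mathbb P(Y\ge y-\delta)\ge\tfrac34\omega^{y+\delta}>\omega^{y+2\delta}.\tag{15}$$
If $\mathbb EY>y$, this follows from Chebyshev's inequality for $yY/\mathbb EY$. That variable is at most $Y$, has mean $y$, and has variance at most $1/K$.

Otherwise, convexity gives $\Lambda'(0)\le y\le\Lambda'(L)$, so $\Lambda'(s)=y$ for some $s\in[0,L]$. Under the tilted law with density $e^{sY-\Lambda(s)}$, the summands remain independent, and $Y$ has mean $y$ and variance at most $y/K$. The event $|Y-y|\le\delta$ thus has tilted probability at least $\frac34$. On this event the density is at most $\omega^{-(y+\delta)}$, which proves (15).

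Now let $E$ be an event that is increasing in $(X_1,\dots,X_n)$. Suppose that $\mathbb P(E)>\omega$, that $\mathbb P(E)\ge\omega^\lambda$, and that $S-Y\ge v$ on $E$, where $0\le\lambda\le v+\delta$. We claim that
$$v\le t':=t-(y_0-\delta)^+.\tag{16}$$
First, $\mathbb P(E)>\omega$ gives $v\le t$, so $\lambda\le1-4\delta$. Put $y=\min\{y_0,1-\lambda-2\delta\}$. Increasing events of independent variables are nonnegatively correlated (Harris 1960). With (15), this gives $\mathbb P(S\ge v+y-\delta)>\omega$, and hence $v+y-\delta\le t$. If $y=1-\lambda-2\delta$, then $t\ge1-4\delta$, which is false. So $y=y_0$, and (16) follows.

**Step 4: packing the large agents.** For a fitting set $B\subseteq A$, let $E_B=\{X_i\ge v_i\text{ for all }i\in B\}$. Its probability is at least $\omega^{\alpha(B)}$ and strictly above $\omega$. Applying (16) with $\lambda=\alpha(B)$ gives
$$x(B)+f(B)\le t'.\tag{17}$$
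Since $t'+y_0\le t+\delta$, inequality (14) follows once we show that $x(A)+W(c)\le t'+2\delta$. By (11), we always have $W(c)\le\frac12+\delta$. There are three cases.

*Case 1: $\alpha(A)>1$.* Add an item of size 0 and value $1-t'$. By (17), Lemma 5 applies and gives $x(A)\le t'-\frac12$.

*Case 2: $\frac12-\delta\le\alpha(A)\le1$.* Here (17) with $B=A$ gives $x(A)\le t'-\frac12+\delta$.

*Case 3: $\alpha(A)<\frac12-\delta$.* If every $c_q\le\delta$, then $W(c)\le\delta$, and (17) suffices. Otherwise, let $q$ be least with $c_q>\delta$. By (11), $W(c)\le\frac1q+\delta$.

Form at most $K^2$ blocks: one for each large agent, and one containing all the small agents. Some block contributes at least $\delta/K^2$ to $c_q$. Let $E'$ be the event that an agent of this block has $R_i>\tau_q$. For small $\omega$,
$$\mathbb P(E')\ge1-\exp(-\delta\omega^{1/q}/K^2)\ge\omega^{1/q+\delta/2}.$$
Let $B$ consist of the members of $A$ outside the block. By independence, the increasing event $E=E'\cap E_B$ has probability at least $\omega^\lambda$, where $\lambda=\alpha(B)+\frac1q+\frac\delta2<1$.

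On $E$ we have
$$S-Y\ge v:=x(A)+\alpha(B)+\tfrac1q-\tfrac\delta2.$$
Indeed, $B$ contributes at least $x(B)+\alpha(B)$. If the block is a large agent $i$, that agent contributes more than $b_i+\frac1q$, and $b_i\ge x_i$ when $i\in A$. Otherwise, some small agent contributes more than $\frac1q-\frac1K$ to $S-Y$.

Since $\lambda\le v+\delta$, (16) gives $x(A)+\frac1q\le t'+\frac\delta2$.

In all three cases $x(A)+W(c)\le t'+2\delta$, which completes the proof. ∎

## Appendix D. Proof of Theorem 2

**Lower bound.** Let $M=h(N-1)+1$. For $1\le j\le M$, put $\ell_j=(2N)^j\le L$ and $u_j=\omega e^{\ell_j}\le1$. Action $j$ costs $\mathbf 1\{U\le u_j\}$, so the game is in class Q. Type $j$ plays this action with probability $p_j=e^{-\ell_j/N}$ and is otherwise idle.

In the pure team of type $j$, all $N$ agents pay with probability $u_jp_j^N=\omega$. Thus $\rho(S)=N$.

In a diverse team, two agents of types $j<k$ both pay with probability
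$$u_jp_jp_k\le\omega e^{\ell_j-\ell_k/N}\le\omega e^{-\ell_j}\le\omega e^{-2N}.$$
Since $(S-1)^+\le\binom S2$, such a team has $\rho(S)\le1+\binom N2e^{-2N}\le1+1/N$. By Lemma 2(b), the margin is at least $N/(1+1/N)\ge N-1$.

**Upper bound.** Let $D=\lceil\ln L/\ln\theta\rceil$. For $0\le k<D$, now put
$$\ell_k=\theta^k,\qquad u_k=\omega e^{\ell_k}<1,\qquad s_k=\ell_k/4.$$
Set $u_D=1$, so that $u_{k+1}\le\omega e^{\theta\ell_k}$ for all $k<D$. Define
$$S_k=\sum_i\min\{\varphi_i(a_i,1-u_k),1\},\qquad G_k=\frac1{s_k}\ln\mathbb Ee^{s_kS_k},\qquad T'=T+\frac1\omega\mathbb E[\bar S;U\le u_0].$$
The actions are independent, so $G_k$ and $T'$ are sums of nonnegative local scores. Divide the $D$ indices into $h$ groups of size at most $\lceil D/h\rceil$. Head $l$ requires
$$T'+\sum_{k\text{ in group }l}G_k\le\lceil D/h\rceil+12.$$

Suppose that $\rho(S)\le1$, with value-at-risk $t$. The independent events $\{U\le u_k\}$ and $\{S_k>1\}$ together force $S>1$. Hence $\mathbb P(S_k>1)\le e^{-\ell_k}$, and Lemma 3 gives
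$$G_k\le1-\frac4{\ell_k}\ln\big(1-e^{-\ell_k/2}\big)\le1+4\theta^{-k}.$$
Also $T\le1$ by (7), and $\mathbb E[S;U\le u_0]\le tu_0+\omega(1-t)\le e\omega$. Thus $T'<4$. Since $\sum_k4\theta^{-k}\le8$, every head accepts.

Conversely, suppose that every head accepts. With $G=\max_kG_k$, we have $T'+G\le\lceil D/h\rceil+12$. Put $z=G+4\theta+4$. The inequality $x^+\le e^{sx}/s$ gives
$$\mathbb E(S_k-z)^+\le\frac4{\ell_k}e^{-(\theta+1)\ell_k}.$$
On the event $u_k<U\le u_{k+1}$ we have $\bar S\le S_k$, and $S_k$ is independent of $U$. Therefore
$$\mathbb E(S-z)^+\le\omega T'+\sum_{k<D}u_{k+1}\mathbb E(S_k-z)^+\le\omega T'+\omega\sum_{k<D}\frac{4e^{-\ell_k}}{\ell_k}\le\omega(T'+3).$$
By (1), $\rho(S)\le\lceil D/h\rceil+4\theta+19$. Since $\lceil D/h\rceil=\lceil\ln L/(h\ln\theta)\rceil$, this proves (5).

**Consequences.** For fixed $h$, take $N=\lfloor\ln L/(h\ln\ln L)\rfloor$ in (4) and $\theta=\ln L/(\ln\ln L)^2$ in (5). The two bounds agree to leading order. If $h=\Omega(\ln L)$, then (5) with $\theta=2$ is bounded. If $h/\ln L\to0$ along a sequence, then (4) eventually applies to every fixed $N$, so the margin is unbounded. ∎

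## Appendix E. Proof of Theorem 3

The test $\sum_i\mathbb EX_i\le1$ has margin $1/\omega$, because $\mathbb ES\le\rho(S)\le\mathbb ES/\omega$.

For the lower bound, take $M=h(N-1)+1$ independent events $E_1,\dots,E_M$, each of probability $\omega$ and common to all agents. Type $j$ plays an action of cost $\mathbf 1_{E_j}$. A pure team has $\rho(S)=N$. In a diverse team, $S$ is binomial with parameters $N$ and $\omega$, so
$$\rho(S)\le N\omega+\omega^{-1}\mathbb E|S-N\omega|\le N\omega+\sqrt{N/\omega}.$$
By Lemma 2(b), the margin is at least $N/(N\omega+\sqrt{N/\omega})$. This tends to $1/\omega$ as $N\to\infty$. ∎
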